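# Symmetrization for weak interactions by a stability argument

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short and elementary proof of the nonlinear symmetrization inequality of [13, Theorem 2]. The argument yields a stronger statement, with Rademacher averages in place of Gaussian ones.

Throughout, $\mathbf X=(X_1,\dots,X_n)$ has independent coordinates in a measurable space $\mathcal X$, the vector $\mathbf X'$ is an independent copy of $\mathbf X$, and $\mathcal H$ is a finite nonempty set of measurable functions $h:\mathcal X\to[0,1]$. Write $\mathbf x_h=(h(x_1),\dots,h(x_n))$ and $\mathcal H(\mathbf x)=\{\mathbf x_h:h\in\mathcal H\}$. For finite $T\subset\mathbb R^n$ put

$$R(T)=\mathbb E\max_{\mathbf t\in T}\langle\boldsymbol\epsilon,\mathbf t\rangle,\qquad G(T)=\mathbb E\max_{\mathbf t\in T}\langle\boldsymbol\gamma,\mathbf t\rangle,$$

with $\boldsymbol\epsilon$ uniform on $\{-1,1\}^n$ and $\boldsymbol\gamma$ standard normal. Writing $\gamma_i=\epsilon_i|\gamma_i|$ and using Jensen's inequality, one gets $0\le R(T)\le\sqrt{\pi/2}\,G(T)$.

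For $f:[0,1]^n\to\mathbb R$ we want to bound

$$Q(f)=\mathbb E\max_{h\in\mathcal H}\left[\mathbb E_{\mathbf X'}f(\mathbf X'_h)-f(\mathbf X_h)\right].$$

When $f$ is the arithmetic mean, classical symmetrization gives $Q(f)\le(2/n)\,\mathbb ER(\mathcal H(\mathbf X))$, see [2]. For other $f$ the factor $1/n$ is replaced by two seminorms from [13].

**Definition 1** *For $f:[0,1]^n\to\mathbb R$ and $y,y'\in[0,1]$ let*

$$D^k_{y,y'}f(\mathbf s)=f(\dots,s_{k-1},y,s_{k+1},\dots)-f(\dots,s_{k-1},y',s_{k+1},\dots).$$

*With suprema over $\mathbf s\in[0,1]^n$ and $y,y',z,z'\in[0,1]$, $y\ne y'$, set*

$$M_{Lip}(f)=\max_k\,\sup\frac{D^k_{y,y'}f(\mathbf s)}{|y-y'|},\qquad J_{Lip}(f)=n\max_{k\ne l}\,\sup\frac{D^l_{z,z'}D^k_{y,y'}f(\mathbf s)}{|y-y'|},$$

*where $J_{Lip}(f)=0$ if $n=1$.*

**Theorem 2** *Let $\mathbf X$ have independent coordinates, let $\mathcal H$ be a finite class of $[0,1]$-valued functions as above, and let $f:[0,1]^n\to\mathbb R$ have finite seminorms $M=M_{Lip}(f)$ and $J=J_{Lip}(f)$. Then*

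$$Q(f)\le 12\,(M+J)\,\mathbb ER(\mathcal H(\mathbf X))\le 19\sqrt{J^2+2M^2}\;\mathbb EG(\mathcal H(\mathbf X)).\tag{1}$$

Remarks:

1. Theorem 2 of [13] bounds $Q(f)$ by $\sqrt{J^2+2M^2}$ times each of the two quantities $64\,\mathbb EG(\mathcal H(\mathbf X))+27\sqrt n$ and $160\,\mathbb EG(\mathcal H(\mathbf X))$. Both bounds follow from (1). An earlier result of this kind, for differentiable $f$, is in [8].

2. The proof in [13] compares a subgaussian process with a Gaussian one by reworking Talagrand's proof of the majorizing measure theorem. That comparison now has a proof with a small constant, through Bayesian estimation [7], but it remains a substantial theorem.

3. The simplest earlier proof that we know is due to Maurer and Pontil [9]. They decompose $f(\mathbf x)-f(\mathbf x')$ into $n$ terms, each an average over subsets of the coordinates. An induction replaces these terms by Gaussian processes, and Slepian's lemma compares the sum of these processes with the canonical one. The proof below uses an ordinary telescoping sum, and needs no induction, Gaussian variables or comparison theorem. Its only probabilistic tools are Jensen's inequality and invariance of the law under exchanging two observations or reversing one sign.

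4. In [13] and [9] the passage to Rademacher averages costs a factor of order $\sqrt{\ln(n+1)}$, which is absent from (1). On the other hand, [9] also treats vector-valued classes, which we do not. Its Gaussian coefficient $\sqrt{2\pi}\,(2M+J)$ is also smaller than the $6\sqrt{2\pi}\,(M+J)$ that our argument gives.

Changing one observation moves the maximum in the definition of $Q(f)$ by at most $M$. By the bounded difference inequality [10], this maximum exceeds its mean by more than $t>0$ with probability at most $\exp(-2t^2/(nM^2))$. So Theorem 2 has the following consequence.

**Corollary 3** *In the setting of Theorem 2 suppose that $M\le a/n$ and $J\le b/n$, and let $0<\delta<1$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$\mathbb Ef(\mathbf X'_h)\le f(\mathbf X_h)+\frac{12(a+b)}{n}\,\mathbb ER(\mathcal H(\mathbf X))+a\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

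## 2 Proof of Theorem 2

We add a Rademacher process to $f(\mathbf X'_h)-f(\mathbf X_h)$ and maximize the sum over $h$. Because of the added noise, the maximizer moves little on average when $X_k$ and $X'_k$ are exchanged. It follows that most of the maximum is due to the noise.

This plan draws on known ideas. Steinke and Ullman [11], following [3], bound expected maxima by means of a stable approximate maximizer. The exchange of two observations is the usual route from stability to generalization [4]. Stabilizing a maximizer by linear noise is the method of the perturbed leader [6], used with Rademacher processes in [5]. Our stability estimate is modelled on that of Suggala and Netrapalli [12], who build on [1]. They shift one coordinate of an exponential noise vector, and absorb the resulting error after summing over the coordinates. We reverse one sign instead. This gives the following inequality, whose short proof is in Section 3.

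**Lemma 4** *Fix $\phi:\mathcal H\to\mathbb R$ and $\mathbf v:\mathcal H\to\mathbb R^m$. Let $\boldsymbol\epsilon$ be uniform on $\{-1,1\}^m$ and put $A(h)=\phi(h)+\langle\boldsymbol\epsilon,\mathbf v(h)\rangle$. Let $\hat h$ and $g$ be $\mathcal H$-valued functions of $\boldsymbol\epsilon$ such that $\hat h$ maximizes $A$. Then for every $i$*

$$\mathbb E\,|v_i(\hat h)-v_i(g)|\le\mathbb E\big[\epsilon_iv_i(\hat h)+\epsilon_iv_i(g)\big]+\mathbb E\big[A(\hat h)-A(g)\big].$$

The seminorms enter through one observation, versions of which appear in [13] and [9].

**Lemma 5** *For $f$ as in Theorem 2, $\mathbf s,\mathbf t\in[0,1]^n$ and $y,y',z,z'\in[0,1]$,*

$$D^k_{y,y'}f(\mathbf s)-D^k_{z,z'}f(\mathbf t)\le M\big(|y-z|+|y'-z'|\big)+\frac Jn\sum_{l\ne k}|s_l-t_l|.$$

**Proof.** Change one argument at a time. Replacing $y$ by $z$ and $y'$ by $z'$ costs at most $M|y-z|+M|y'-z'|$. For $l\ne k$, replacing $s_l$ by $t_l$ then costs a value of $D^l_{s_l,t_l}D^k_{z,z'}f=D^k_{z,z'}D^l_{s_l,t_l}f$, which is at most $(J/n)|s_l-t_l|$. The coordinate $s_k$ plays no role. ■

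**Proof of Theorem 2.** The second inequality in (1) follows from $R\le\sqrt{\pi/2}\,G$ and $M+J\le\sqrt{3/2}\,\sqrt{J^2+2M^2}$, because $6\sqrt{3\pi}<19$. The first is trivial for constant $f$. Otherwise we rescale $f$ so that $M+J=1/4$.

Let $(\boldsymbol\epsilon,\boldsymbol\epsilon')$ be uniform on $\{-1,1\}^{2n}$ and independent of $(\mathbf X,\mathbf X')$. Define

$$Y(h)=f(\mathbf X'_h)-f(\mathbf X_h),\qquad N_l(h)=\epsilon_lh(X_l)+\epsilon'_lh(X'_l),\qquad N=\sum_{l=1}^nN_l,$$

and let $\hat h$ be the first maximizer of $A=Y+N$ in a fixed ordering of $\mathcal H$. Jensen's inequality, applied to $\mathbf X'$ and the signs, gives

$$Q(f)\le\mathbb E\max_hA(h)=\mathbb EY(\hat h)+\mathbb EN(\hat h).$$

Also $\mathbb EN(\hat h)\le2\,\mathbb ER(\mathcal H(\mathbf X))$. The required bound $Q(f)\le3\,\mathbb ER(\mathcal H(\mathbf X))$ will therefore follow from

$$\mathbb EY(\hat h)\le\tfrac12\,\mathbb EN(\hat h).\tag{2}$$

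A superscript $(k)$ on a random object means that it is computed after exchanging $(X_k,\epsilon_k)$ with $(X'_k,\epsilon'_k)$. This exchange leaves every $N_l$ unchanged. It also preserves the joint law and is its own inverse, so for every bounded random function $V$ on $\mathcal H$

$$\mathbb EV(\hat h^{(k)})=\mathbb EV^{(k)}(\hat h).\tag{3}$$

We measure its effect on the maximizer by the finite numbers

$$d_{kl}=\mathbb E\Big[|\hat h(X_l)-\hat h^{(k)}(X_l)|+|\hat h(X'_l)-\hat h^{(k)}(X'_l)|\Big],\qquad\beta_k=\sum_{l=1}^nw_{kl}\,d_{kl},$$

where $w_{kl}=M\,1_{\{k=l\}}+J/n$. Each row and each column of $(w_{kl})$ sums to $1/4$.

We first bound $\mathbb EY(\hat h)$ in terms of the $\beta_k$. For $I\subseteq\{1,\dots,n\}$ let $\mathbf X^I$ have coordinates $X'_l$ for $l\in I$ and $X_l$ otherwise, and set

$$\Delta_{k,I}(h)=D^k_{h(X'_k),\,h(X_k)}f(\mathbf X^I_h).$$

The $k$-th exchange turns $\Delta_{k,I}$ into $-\Delta_{k,I}$. By (3) and Lemma 5,

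$$\mathbb E\Delta_{k,I}(\hat h)=\tfrac12\,\mathbb E\big[\Delta_{k,I}(\hat h)-\Delta_{k,I}(\hat h^{(k)})\big]\le\tfrac12\beta_k.$$

Now $Y=\sum_k\Delta_{k,\{1,\dots,k-1\}}$ by telescoping, and $A-A^{(k)}=Y-Y^{(k)}=\Delta_{k,\emptyset}+\Delta_{k,\{1,\dots,n\}}$. Using (3) again, we obtain

$$\mathbb EY(\hat h)\le\frac12\sum_k\beta_k\qquad\text{and}\qquad\mathbb E\big[A(\hat h)-A(\hat h^{(k)})\big]=\mathbb E\big[(A-A^{(k)})(\hat h)\big]\le\beta_k.\tag{4}$$

It remains to bound $\sum_k\beta_k$. Conditionally on $(\mathbf X,\mathbf X')$, apply Lemma 4 with sign vector $(\boldsymbol\epsilon,\boldsymbol\epsilon')$, $\phi=Y$, $\mathbf v(h)=(\mathbf X_h,\mathbf X'_h)$ and $g=\hat h^{(k)}$. Add the inequalities for $i=l$ and $i=n+l$, and take expectations. By (3) and (4),

$$d_{kl}\le\mathbb E\big[N_l(\hat h)+N_l(\hat h^{(k)})\big]+2\beta_k=2\,\mathbb EN_l(\hat h)+2\beta_k.$$

Multiplying by $w_{kl}$ and summing over $k$ and $l$ gives

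$$\sum_k\beta_k\le\frac12\,\mathbb EN(\hat h)+\frac12\sum_k\beta_k.$$

Thus $\sum_k\beta_k\le\mathbb EN(\hat h)$, and the first inequality in (4) gives (2). ■

## 3 Proof of the sign-reversal inequality, Lemma 4

**Proof of Lemma 4.** Reversing $\epsilon_i$ turns $A(h)$ into $B(h)=A(h)-2\epsilon_iv_i(h)$, so $\mathbb E\max_hB(h)=\mathbb EA(\hat h)$. Put $p=\epsilon_iv_i(\hat h)$ and $q=\epsilon_iv_i(g)$. Since $A(\hat h)\ge A(g)$,

$$\max_hB(h)\ge\max\{B(\hat h),B(g)\}\ge A(g)-2\min\{p,q\}=A(g)+|p-q|-p-q.$$

Take expectations and note that $|p-q|=|v_i(\hat h)-v_i(g)|$. ■
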